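# Sorting as smoothing: estimation and simultaneous inference for monotone trends below the cube-root bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotone rearrangement is usually regarded as a repair that makes a kernel estimator monotone without changing its rate of convergence. We show that this holds only for bandwidths $h$ of order $n^{-1/3}$ or larger. For smaller $h$, sorting itself acts as a smoother with bandwidth $(nh)^{-1/2}$, and the variance falls as $h$ falls. The error therefore has a second minimum, of the minimax order $n^{-2/5}$, at $h\asymp n^{-3/5}$, where the unsorted estimator has error $n^{-1/5}$. We derive the limit law in this regime for nonstationary time series. The minimax uniform rate is attained jointly over exponentially many curves when the errors have slightly more than two moments, and a bootstrap based only on ranks gives asymptotically exact joint simultaneous confidence bands (SCBs). For trends with jumps, the second optimum is the only minimax bandwidth in $L^1$, and it beats every linear estimator. After extrapolation, sorting attains the minimax rate at every higher integer order of smoothness.

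## 1 Introduction

A common way to estimate a smooth increasing curve is to compute a kernel estimate and sort its values. This monotone rearrangement was developed by Fougères (1997), Dette, Neumeyer and Pilz (2006) and Chernozhukov, Fernández-Val and Galichon (2009). Luo and Wu (2023) used it to construct asymptotically exact joint SCBs for monotone trends of nonstationary time series. In their simulations the monotone bands are mostly narrower than unconstrained ones, which raises the question of how much sorting can gain.

Existing theory suggests that it gains little. Sorting never increases the $L^p$ error. However, if the trend has a positive derivative and $nh^3\to\infty$, as Luo and Wu assume, the sorted and unsorted estimators agree to first order. Anevski and Fougères (2019) found a nonstandard limit at $h\asymp n^{-1/3}$. Their method covers cases in which sorting leaves the rate unchanged, and they note that for smaller $h$ the localized error degenerates to white noise. For discrete distributions, isotonic projection is asymptotically at least as good as sorting (Jankowski and Wellner, 2009). We know of no earlier result in which sorting improves the polynomial rate at which a curve is estimated.

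We treat the remaining bandwidths and find that it does. The kernel estimate has noise of size $s=(nh)^{-1/2}$, which decorrelates over a distance $h$. Its sorted value at $t$ is found by counting the smoothed values below a level, and only points within a distance of about $s$ from $t$ make this count uncertain. When $s\gg h$, these points form about $s/h$ independent groups of mass $h$. The normalized count then has standard deviation of order $\sqrt{hs}=(ns)^{-1/2}$. Its bias is of order $s^2$, because the noise is centred. These are the orders for a smoother with bandwidth $s$.

*Table 1. Exponent $e$ in the pointwise error $n^{-e}$ for $h=n^{-\gamma}$, with a second-order kernel and nonzero bias constants.*

| Range of $\gamma$ | Unsorted | Sorted | Source |
|---|---|---|---|
| $(0,1/5]$ | $2\gamma$ | $2\gamma$ | earlier work |
| $[1/5,1/3]$ | $(1-\gamma)/2$ | $(1-\gamma)/2$ | earlier work |
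| $(1/3,3/5]$ | $(1-\gamma)/2$ | $(1+\gamma)/4$ | Theorem 4.2 |
| $[3/5,1)$ | $(1-\gamma)/2$ | $1-\gamma$ | Theorem 4.2 |

As $h$ decreases, the error falls to $n^{-2/5}$, rises to $n^{-1/3}$, and falls to $n^{-2/5}$ again. Isotonic projection has no second descent, since its error stays at $n^{-1/3}$ for small bandwidths (Anevski and Hössjer, 2006).

The small bandwidth has advantages of its own. Most of the averaging is done on indicators, so heavy tails do little harm. We obtain the minimax uniform rate and exact joint SCBs for exponentially many series, with any moment above the second and no restriction on the correlation between series. Luo and Wu require sub-exponential errors, a well-conditioned long-run covariance and a dimension that is a small power of $n$. Sorting also mixes only values that are close to each other, so it preserves jumps without detecting them.

Several ingredients have precedents. The closest statistical work is Dette, Kroll and Volgushev (2026). They show that a sorted histogram of a flat density fluctuates at rate $n^{-1/2}$, around a centring term as large as the original noise. Reduced fluctuations for independently perturbed points go back to Harris (1965) and Gács and Szász (1975). The second-order bias of the distribution of noisy values appears in Chesher (1991) and Jochmans and Weidner (2024). The robustness comes from the same mechanism as in the median of means (Nemirovsky and Yudin, 1983).

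Sections 2 and 3 give the notation and the estimator. Section 4 contains the rates, the limit law and the bands. Section 5 treats jumps and higher smoothness, Section 6 tuning, and Section 7 limitations. Proofs are in Appendix A.

## 2 Notation

For a vector, $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ are the Euclidean, sum and maximum norms. We write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$ and $\|K\|^2=\int K^2$. The positive constants $c,C$ may change between occurrences and do not depend on $n$, on the dimension $p$ or on the coordinate. All bounds are for sufficiently large $n$. We put $t_i=i/n$ and $\ell=\log(np)$. The closed $x$-neighbourhood of a set $\mathcal T$ is $\mathcal T_x$.

## 3 Monotone estimator via sorting

We observe
$$y_{i,k}=m_k(t_i)+e_{i,k},\qquad i\le n,\quad k\le p,$$
where each $m_k$ is nondecreasing. For an integer $L$, put
$$h=L/n,\qquad s=L^{-1/2},\qquad r=s/h=(nh^3)^{-1/2}.$$
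The new regime is $r\to\infty$. Note that $\sqrt{hs}=(ns)^{-1/2}=(h/n)^{1/4}$.

The preliminary estimator is $\tilde m_{i,k}=\sum_jw_{ij}y_{j,k}$. Two conditions are assumed throughout.

**(C1)** *The weights satisfy $w_{ij}=0$ for $|i-j|>L$, $|w_{ij}|\le C/L$, $\sum_jw_{ij}=1$ and $\sum_j(j-i)w_{ij}=0$. For $L<i\le n-L$ they have the form $w_{ij}=w_{j-i}$, where $\max_{|j|\le L}|Lw_j-K(j/L)|\to0$. The kernel $K$ is continuous on $[-1,1]$ and zero elsewhere.*

**(C2)** *$h\to0$ and $L/\ell\to\infty$.*

The local linear estimator and the jackknifed version of Luo and Wu both satisfy (C1). Define
$$\hat F_k(u)=\frac1n\sum_{i=1}^n\mathbf 1\{\tilde m_{i,k}\le u\},\qquad \hat m_k(t)=\inf\{u:\hat F_k(u)\ge t\}.$$
Thus $\hat m_k(t)$ is the $\lceil nt\rceil$th smallest smoothed value, and
$$\hat m_k(t)\le u\iff \hat F_k(u)\ge t.\tag{3.1}$$
Dette et al. (2006) replace the indicator by an integrated kernel with bandwidth $h_d$. This moves $\hat m_k$ by at most $h_d$, so our rates and limit law also hold for their version when $h_d$ is negligible.

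## 4 Joint inference for high-dimensional monotone trends

### 4.1 Assumptions

Let $(\varepsilon_i)$ be i.i.d. random elements, $\Upsilon_i=(\dots,\varepsilon_{i-1},\varepsilon_i)$ and $e_{i,k}=G_k(t_i,\Upsilon_i)$. The physical dependence measure of Wu (2005) is
$$\delta_q(H,l)=\|H(\Upsilon_0)-H(\Upsilon_0^{(l)})\|_q,$$
where $\Upsilon_0^{(l)}$ has $\varepsilon_{-l}$ replaced by an independent copy. Inference is made on a fixed finite union $\mathcal T$ of nondegenerate closed intervals. Fix $a>0$ with $\mathcal T_{3a}\subset(0,1)$.

**(A)** *On $[0,1]$, $c\le m_k'\le C$, and $m_k'$ is Lipschitz with constant $C$.*

**(B1)** *For some $q>2$ and $\chi\in(0,1)$, each $G_k(t,\Upsilon_0)$ is centred, lies in $L^q$, and satisfies $\delta_q(G_k(t,\cdot),l)\le C\chi^l$ for $l\ge0$.*

**(B2)** *Whenever $[t,v]\subset\mathcal T_{3a}$, we have $G_k(v,\cdot)-G_k(t,\cdot)=\int_t^v\dot G_k(x,\cdot)\,\mathrm dx$, where $\dot G_k$ is jointly measurable and satisfies (B1) on $\mathcal T_{3a}$.*

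**(B3)** *The long-run variance $\sigma_k^2(t)=\sum_{l\in\mathbb Z}\operatorname{Cov}\{G_k(t,\Upsilon_0),G_k(t,\Upsilon_l)\}$ is at least $c$ on $\mathcal T$.*

A time-varying AR(1) process qualifies if its coefficient is continuously differentiable with modulus below one and its innovations are nondegenerate with $q$ moments. Outside $\mathcal T_{3a}$ the law of the errors may change abruptly.

### 4.2 Rates and limit law

**Theorem 4.1.** *Assume (A), (B1) and (B2).*

*(i) Let $b=\max(h,s)$. For every $k$ and $t\in\mathcal T$,*
$$\hat m_k(t)-m_k(t)=O_p\{b^2+(nb)^{-1/2}\}.$$

*(ii) If $r\ge\ell$, then with probability at least $1-C/n$,*
$$\max_{k\le p}\sup_{t\in\mathcal T}|\hat m_k(t)-m_k(t)|\le C\Big(s^2+\sqrt{\frac{\ell}{ns}}\Big).$$

**Remark 4.1.** If $\ell=o(n^{2/7})$, the choice $s\asymp(\ell/n)^{1/5}$ gives the rate $(\ell/n)^{2/5}$. This is the minimax rate even for independent Gaussian errors, by the usual construction with one bump in one of the $p$ curves (Tsybakov, 2009, Chapter 2). In contrast, take i.i.d. Student errors and let $p$ grow faster than every power of $n$. Each unsorted curve then errs by more than one with probability at least $n^{-C}$, so the unsorted estimator is not jointly consistent at any bandwidth.

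The next theorem shows that both terms in (i) are present in the new regime. Put
$$\rho(x)=\frac{\int K(y)K(y+x)\,\mathrm dy}{\|K\|^2},\qquad \kappa=\frac{\|K\|}{\sqrt\pi}\int_{\mathbb R}\big\{1-\sqrt{1-\rho(x)}\big\}\,\mathrm dx .$$
Since $1-\sqrt{1-\rho}\ge\rho/2$ and $\int\rho=\|K\|^{-2}$, we have $\kappa>0$ even for signed kernels.

**Theorem 4.2.** *Consider one fixed series satisfying (A) and (B1)–(B3). Suppose that $m''$ is continuous and that $t\mapsto\dot G(t,\Upsilon_0)$ is continuous in $L^q$. If $nh^3\to0$, then for $t\in\mathcal T$,*
$$\hat m(t)-m(t)=\frac{B(t)}{nh}+\Big(\frac hn\Big)^{1/4}\sqrt{V(t)}\,Z_n+o_p\Big\{\frac1{nh}+\Big(\frac hn\Big)^{1/4}\Big\},$$
*where $Z_n\Rightarrow N(0,1)$ and*
$$B(t)=-\frac{\|K\|^2}{2}\Big(\frac{\sigma^2}{m'}\Big)'(t),\qquad V(t)=\kappa\,\sigma(t)\,m'(t).$$

**Remark 4.2.** For constant $\sigma$, the bias equals that of a Gaussian kernel smoother with bandwidth $\sigma\|K\|s/m'(t)$. The variance is that smoother's variance multiplied by $2\sqrt\pi\|K\|\kappa$, which is $4/3$ for the uniform kernel. In this sense the distribution of the noise serves as the kernel.

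### 4.3 Bootstrap algorithm for joint SCBs

The bands shift $\hat m_k$ horizontally, so no derivative has to be estimated. The critical value depends only on the ranks of the smoothed values. Unknown means are removed by differencing adjacent blocks, as in the variance estimators of Wu and Zhao (2007).

> **Algorithm 1.** *Input:* the data, integers $L$ and $d$, and a level $\alpha\in(0,1)$.
>
> **Step 1.** Compute $\tilde m_{i,k}$ and sort to obtain $\hat m_k$.
>
> **Step 2.** Form consecutive blocks $\mathcal B_1,\dots,\mathcal B_{2J}$ of $dL$ indices, with $J=\lfloor n/(2dL)\rfloor$. Set
> $$D_j(k,t)=\sum_{i\in\mathcal B_{2j-1}}\mathbf 1\{\tilde m_{i,k}\le\hat m_k(t)\}-\sum_{i\in\mathcal B_{2j}}\mathbf 1\{\tilde m_{i,k}\le\hat m_k(t)\}.$$
>
> **Step 3.** For independent standard normal $g_j$, let $\hat c$ be the $(1-\alpha)$-quantile, given the data, of $\max_k\sup_{t\in\mathcal T}|n^{-1}\sum_jg_jD_j(k,t)|$.
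>
> *Output:* the bands $[\hat m_k(t-\hat c),\ \hat m_k(t+\hat c)]$ for $t\in\mathcal T$ and $k\le p$.

**Theorem 4.3.** *Assume (A), (B1)–(B3) and*
$$\Delta_n:=\sqrt{ns^5\ell}+\frac{\ell}{\sqrt d}+\Big(\frac{d^2\ell^7}{r}\Big)^{1/6}\to0 .$$
*Then*
$$\Big|\mathbb P\big\{\hat m_k(t-\hat c)\le m_k(t)\le\hat m_k(t+\hat c)\ \text{ for all }t\in\mathcal T,\ k\le p\big\}-(1-\alpha)\Big|\le C\Delta_n .$$
*With probability at least $1-C/n$, all widths are at most $C\sqrt\ell\,(h/n)^{1/4}$.*

**Remark 4.3.** Flat stretches can be included. If (A) holds with $m_k'\ge0$ in place of $m_k'\ge c$, apply the method to $y_{i,k}+t_i$ and subtract $t$ from the estimate and the limits. Theorems 4.1 and 4.3 then apply unchanged. Running maxima and minima restore monotonicity without changing coverage or increasing the uniform error. This device is taken from Luo and Wu, who add a trend whose slope tends to zero.

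## 5 Trends with jumps and trends of higher smoothness

### 5.1 Jumps in the trend and breaks in the errors

Let $p=1$. Let $\mathcal M(\Lambda)$ contain the nondecreasing $m:[0,1]\to[-\Lambda,\Lambda]$ for which $m(U)$, with $U$ uniform, has a density of total variation at most $\Lambda$ on $\mathbb R$. For large $\Lambda$ this includes any increasing trend that satisfies (A) between finitely many jumps. We replace (B2) by a condition that allows breaks anywhere.

**(B2′)** *$\sum_{i<n}\Theta_i\le C$, where $\Theta_i=\sum_{l\ge0}\delta_2\{G(t_{i+1},\cdot)-G(t_i,\cdot),l\}$.*

**Theorem 5.1.** *(i) Under (B2′) and (B1), in which $q=2$ is now allowed,*
$$\sup_{m\in\mathcal M(\Lambda)}\mathbb E\int_0^1|\hat m-m|\le C\Big\{h+\frac1{nh}+\Big(\frac hn\Big)^{1/4}\Big\}.$$

*(ii) Let the errors be i.i.d. standard normal and $\Lambda\ge4$. Then the reverse inequality holds up to a constant. The minimax risk over $\mathcal M(\Lambda)$ has order $n^{-2/5}$, and $\hat m$ attains it if and only if $h\asymp n^{-3/5}$. Every linear estimator has maximal risk at least $cn^{-1/3}$.*

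Isotonic least squares has $L^1$ error of order $n^{-1/3}$ even at smooth strictly increasing trends (Durot, 2002). Gains over all linear estimators are familiar for wavelet thresholding (Donoho and Johnstone, 1998). Here one moving average and one sort suffice.

### 5.2 Higher smoothness

Fix an integer $\beta\ge3$. For $1\le j\le\beta-1$, let
$$\tilde m^{(j)}_{i,k}=\frac1j\sum_{l=1}^j\tilde m_{i+2L(2l-j-1),\,k},$$
with $\tilde m_{i,k}^{(j)}=\tilde m_{i,k}$ if an index is out of range. Let $\hat F_k^{(j)}$ be the empirical distribution function of these values. Following the generalized jackknife (Schucany, Gray and Owen, 1971; see also Jochmans and Weidner, 2024), set
$$\check F_k=\sum_{j=1}^{\beta-1}\lambda_j\hat F^{(j)}_k,\qquad\lambda_j=\prod_{1\le l\le\beta-1,\ l\ne j}\frac j{j-l}.$$
The estimator $\check m_k(t)=\inf\{u:\check F_k(u)\ge t\}$ is nondecreasing.

**Theorem 5.2.** *Assume (A) and (B1) with $q\ge\beta$. Suppose that each $m_k$ has $\beta$ continuous derivatives bounded by $C$, and that $G_k$ has $\beta+1$ successive derivatives in the sense of (B2). If $r\ge\ell$, then with probability at least $1-C/n$,*
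$$\max_{k\le p}\sup_{t\in\mathcal T}|\check m_k(t)-m_k(t)|\le C\Big(s^\beta+\sqrt{\frac\ell{ns}}\Big).$$

If $\ell=o(n^{2/(2\beta+3)})$, the window $L\asymp(n/\ell)^{2/(2\beta+1)}$ gives the minimax rate $(\ell/n)^{\beta/(2\beta+1)}$. A smoother trend thus calls for a shorter window.

## 6 Choice of tuning parameters

When $B(t)\ne0$, the asymptotic mean squared error in Theorem 4.2 is smallest at
$$h=\{4B(t)^2/V(t)\}^{2/5}n^{-3/5}.$$
To make the bias negligible, one takes $h$ above this order.

For the bands we may take $d=\lceil r^{2/11}\rceil$. Then $\Delta_n\to0$ whenever
$$n^{-3/5}\ell^{2/5}\ll h\ll n^{-1/3}\ell^{-22/3}.$$
This range is nonempty if $\log p=o(n^{1/29})$. Near its lower end, the width bound exceeds the minimax rate by $\ell^{1/5}$ times an arbitrarily slowly growing factor.

## 7 Discussion and future work

Rearrangement can improve the rate of a kernel estimator by a power of $n$, and it can outperform isotonic projection by a power of $n$. For one smooth trend with light-tailed errors, the two optimal bandwidths give the same rate. The benefits of the smaller one appear with jumps, or with heavy tails in high dimension.

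Unlike the bands of Luo and Wu, ours must avoid breaks in the error law. For independent Gaussian errors whose standard deviation jumps from $\sigma_-$ to $\sigma_+$ at $t$, integrating the two normal tails shows that, as $r\to\infty$,
$$\mathbb E\hat F(m(t))-t\sim \frac{s\|K\|(\sigma_+-\sigma_-)}{\sqrt{2\pi}\,m'(t)}.$$
Theorem 5.1 shows that such breaks are harmless in $L^1$. Correcting this local bias, choosing $h$ from the data, and constructing bands at $h\asymp n^{-1/3}$ are not addressed here. Nor have we studied finite-sample performance.

## A Proofs

### A.1 Preliminaries

We write "w.h.p." for "with probability at least $1-C/n$" and omit $k$ when it is fixed. For centred $H$, let $H^M(\Upsilon_i)=\mathbb E\{H(\Upsilon_i)\mid\varepsilon_{i-M},\dots,\varepsilon_i\}$. Martingale decomposition and Burkholder's inequality give the standard bounds (see Wu, 2005)
$$\begin{gathered}\delta_q(H^M,l)\le\delta_q(H,l),\qquad\|H-H^M\|_q\le\sum_{l>M}\delta_q(H,l),\\ \Big\|\sum_jx_jH_j(\Upsilon_j)\Big\|_q\le C|x|\sum_{l\ge0}\max_j\delta_q(H_j,l).\end{gathered}\tag{A.1}$$

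Put $\xi_{i,k}=\sum_jw_{ij}G_k^L(t_j,\Upsilon_j)$, which depends only on $\varepsilon_{i-2L},\dots,\varepsilon_{i+L}$. Define
$$I_i(k,t)=\mathbf 1\{m_k(t_i)+\xi_{i,k}\le m_k(t)\},\qquad N(k,t)=\frac1n\sum_iI_i(k,t).$$
Both are nondecreasing in $t$.

Under (A), the smoothing bias is $O(h^2)$. By (A.1), (C2) and Markov's inequality, replacing $G$ by $G^L$ changes every error by at most $n^{-2}$ w.h.p. Hence w.h.p., for all $i$, $k$ and $t\in[Ch^2,1-Ch^2]$,
$$I_i(k,t-Ch^2)\le\mathbf 1\{\tilde m_{i,k}\le m_k(t)\}\le I_i(k,t+Ch^2).\tag{A.2}$$

For $v\in\mathcal T_{5a/2}$, let $\eta(v)=\sum_jw_jG^L(v+j/n,\Upsilon_j)$. By (B2) this is absolutely continuous, with derivative $\dot\eta$ formed from $\dot G^L$. For $t_i$ in this set, $\xi_i$ has the law of $\eta(t_i)$. By (A.1),
$$\|\xi_i\|_q+\|\eta(v)\|_q+\|\dot\eta(v)\|_q\le Cs.\tag{A.3}$$
Markov's inequality then gives, for all $t\in[0,1]$,
$$\mathbb P\big(I_i(t)\ne\mathbf 1\{t_i\le t\}\big)\le\pi_i:=C(1+|t_i-t|/s)^{-q},\qquad\sum_i\pi_i\le Cns.\tag{A.4}$$
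In particular, $\operatorname{Var}I_i\le\pi_i$.

We use four lemmas. The first three are proved in Section A.3.

**Lemma A.1.** *Let $Y_i\in[0,1]$ depend only on $(\varepsilon_j)_{|j-i|\le CL}$, and let $v=\sum_i\operatorname{Var}Y_i$. Then $\operatorname{Var}\sum_iY_i\le CLv$. For $x>0$, with probability at least $1-4e^{-x}$,*
$$\Big|\sum_i(Y_i-\mathbb EY_i)\Big|\le C(\sqrt{Lvx}+Lx),\qquad\sum_iY_i\le C\Big(\sum_i\mathbb EY_i+Lx\Big).$$

We always take $x=3\ell$, which allows a union bound over $O(n^2p^2)$ sums.

**Lemma A.2.** *Under (A), (B1) and (B2), the following hold uniformly in $k$ and $t\in\mathcal T_a$.*

*(i) There is a nonincreasing sequence $P_i\in[0,1]$ with $\sum_i|\mathbb EI_i(t)-P_i|\le Cns^2$.*

*(ii) $|\mathbb EN(t)-t|\le Cs^2$.*

*(iii) Under the conditions of Theorem 4.2, $\mathbb EN(t)=t-s^2\{B(t)/m'(t)+o(1)\}$.*

**Lemma A.3.** *Under (A) and (B1)–(B3), if $r\to\infty$, then uniformly in $k$ and $t\in\mathcal T$,*
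$$\operatorname{Var}N(k,t)=hs\{\kappa\sigma_k(t)/m_k'(t)+o(1)\}.$$

**Lemma A.4.** *Let $Z$ be a centred Gaussian vector of dimension at most $np$, with coordinate variances in $[c,C]$.*

*(i) For all $x$ and $y>0$, $\mathbb P(\,||Z|_\infty-x|\le y)\le Cy\sqrt\ell$.*

*(ii) Let $S$ be a sum of at most $n$ independent centred vectors with entries bounded by $y$, and let $\operatorname{Cov}S=\operatorname{Cov}Z$. The Kolmogorov distance between $|S|_\infty$ and $|Z|_\infty$ is at most $C(y^2\ell^7)^{1/6}$.*

*(iii) Let $Z'$ be centred Gaussian, with covariances within $y\ge1/n$ of those of $Z$. The Kolmogorov distance between $|Z'|_\infty$ and $|Z|_\infty$ is at most $C(y\ell^2)^{1/3}$.*

Part (i) is Nazarov's inequality. Parts (i) and (ii) follow from Lemma A.1 and Proposition 2.1 of Chernozhukov, Chetverikov and Kato (2017), and part (iii) from Theorem 2 of their 2015 paper.

### A.2 Proofs of main results

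#### Proof of Theorem 4.1

By (A.4), $\mathbb E|N(t)-t|\le Cs$. By Lemmas A.1 and A.2(ii), the same quantity is at most $C(s^2+\sqrt{hs})$ on $\mathcal T_a$. Put $\psi=b^2+(nb)^{-1/2}$. The smaller of the two bounds is at most $C\psi$, and $h^2\le\psi$. For large fixed $x$, (3.1), (A.2) and Markov's inequality give
$$\mathbb P\{\hat m(t)>m(t+x\psi)\}\le\mathbb P\{N(t+x\psi/2)<t\}+C/n\le C/x+C/n .$$
The lower tail is treated in the same way, which proves (i).

For (ii), put $\psi=s^2+\sqrt{hs\ell}$. Since $r\ge\ell$, we have $h\ell\le\sqrt{hs\ell}$. Apply Lemmas A.1 and A.2(ii) at the design points and use monotonicity between them. W.h.p.,
$$\max_k\sup_{t\in\mathcal T_{a/2}}|N(k,t)-t|\le C\psi .\tag{A.5}$$
Now (A.2) and (3.1) give
$$m_k(t-C\psi)<\hat m_k(t)\le m_k(t+C\psi),\qquad t\in\mathcal T_{a/4},\ k\le p,\tag{A.6}$$
and (ii) follows from (A). ∎

#### Proof of Theorem 4.2

Put $\psi=s^2+\sqrt{hs}$, so that $h=o(\psi)$. Let $W=N(t)-\mathbb EN(t)$ and
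$$U_n=\{s^2B(t)/m'(t)-W\}/\psi=O_p(1).$$
For fixed $x$, the variables $|I_i(t+x\psi)-I_i(t)|$ have total mean $O(n\psi)$, by Lemma A.2(ii). Lemma A.1 therefore gives
$$\operatorname{Var}\{N(t+x\psi)-N(t)\}=O(h\psi)=o(\psi^2).$$
Together with Lemma A.2(iii) and the continuity of $B$, this yields
$$\{N(t+x\psi)-t\}/\psi=x-U_n+o_p(1).$$
By monotonicity the remainder is uniform for bounded $x$. By (A.2) the same expansion holds for $\hat F(m(t+x\psi))$. Inverting with (3.1) gives
$$\hat m(t)-m(t)=m'(t)\psi U_n+o_p(\psi)=s^2B(t)-m'(t)W+o_p(\psi).$$

Group the terms of $W$ into blocks of length $3L$. The block sums are 1-dependent and bounded by $3h$, and their variances add to $O(hs)$. Their third absolute moments thus add to $O(h^2s)$. For 1-dependent sums, the Kolmogorov distance to normality is at most a constant times the Lyapunov ratio (Chen and Shao, 2004, Theorem 2.6). By Lemma A.3 this ratio is $O(r^{-1/2})\to0$, and $m'(t)^2\operatorname{Var}W\sim hsV(t)$. ∎

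#### Proof of Theorem 4.3

Put $\nu=n\sqrt{hs}=L\sqrt r$ and $\epsilon=C_1\Delta_n/\sqrt\ell$, with $C_1$ large. The assumption implies $d\to\infty$, $d^2\ell\le r$ and $ns^2\le\nu$.

Let $X_i$ be the vector with entries $I_i(k,t)-\mathbb EI_i(k,t)$, where $t$ runs over the design points in $\mathcal T$. Set $T=|\sum_iX_i|_\infty/\nu$ and $c^*=n\hat c/\nu$. For $t\in\mathcal T$, let $t^\circ$ be a nearest design point in $\mathcal T$.

*Step 1: the coverage event.* By Lemma A.2(ii), the indicators $I_i(t^\circ+Cs^2)-I_i(t^\circ-Cs^2)$ have total mean $O(ns^2)$. By Lemma A.1, their sum is $O(ns^2+L\ell)$ for all $k,t^\circ$ w.h.p. Since $h^2+1/n\le2s^2$, (A.2) and Lemma A.2(ii) give, for $t\in\mathcal T$ and $v\in\{t,t-h^2\}$,
$$\Big|n\{\hat F_k(m_k(v))-t\}-\sum_iX_i(k,t^\circ)\Big|\le C(ns^2+L\ell)\le\nu\epsilon .$$

By (3.1), the band covers $m_k(t)$ if $|\hat F_k(m_k(t))-t|<\hat c$. Conversely, coverage implies both $\hat F_k(m_k(t))\ge t-\hat c$ and $\hat F_k(m_k(t-h^2))<t+\hat c$. Outside an event of probability $C/n$, therefore,
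$$\{T<c^*-\epsilon\}\subset\{\text{joint coverage}\}\subset\{T\le c^*+\epsilon\}.\tag{A.7}$$

*Step 2: Gaussian approximation.* Let $\mathcal G$ consist of the last $3L$ indices of every block and the fewer than $2dL$ indices in no block. The first part is a union of $3L$ arithmetic progressions with step $dL$. As $ns=Lr$,
$$\sum_{i\in\mathcal G}\pi_i\le CL(1+r/d)+CdL\le CLr/d .\tag{A.8}$$
By Lemma A.1, each entry of $\nu^{-1}\sum_{i\in\mathcal G}X_i$ has variance $O(1/d)$. W.h.p. its maximum norm is at most $C(\sqrt{\ell/d}+\ell/\sqrt r)\le\epsilon$.

The vectors $S_j=\sum_{i\in\mathcal B_j\setminus\mathcal G}X_i$ are independent, and $|S_j|_\infty/\nu\le d/\sqrt r$. Let $Z$ be centred Gaussian with the covariance of $\nu^{-1}\sum_jS_j$. By Lemma A.3 its variances lie in $[c,C]$. Lemma A.4(i) and (ii) give
$$\sup_x|\mathbb P(T\le x)-\mathbb P(|Z|_\infty\le x)|\le C\Delta_n .\tag{A.9}$$

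*Step 3: the bootstrap.* Put $D_j^\circ=S_{2j-1}-S_{2j}$. These vectors are independent and centred, their entries are bounded by $2dL$, and their covariances add to $\nu^2\operatorname{Cov}Z$. For any two entries, the variances of their products add over $j$ to $O(d^2L^2\nu^2)$. By Bernstein's inequality, w.h.p. the matrix $\nu^{-2}\sum_jD_j^\circ D_j^{\circ\top}$ is entrywise within $Cd\sqrt{\ell/r}$ of $\operatorname{Cov}Z$. By Lemma A.4(iii), the conditional law of $|\sum_jg_jD_j^\circ|_\infty/\nu$ is then within Kolmogorov distance $C\Delta_n$ of that of $|Z|_\infty$.

The vector $(D_j(k,t)-D_j^\circ(k,t^\circ))_{j\le J}$ is a sum of three parts. The following bounds hold w.h.p., uniformly in $k,t$.

1. The first part comes from replacing $\mathbf 1\{\tilde m_{i,k}\le\hat m_k(t)\}$ by $I_i(k,t^\circ)$. By (A.2) and (A.6), both lie between $I_i(k,t^\circ\pm C\sqrt{hs\ell})$. By (A.5), they differ for at most $C\nu\sqrt\ell$ indices. This part has sum norm at most $C\nu\sqrt\ell$ and maximum norm at most $2dL$.

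2. The second part consists of the block differences of $\mathbb EI_i(k,t^\circ)$. The block sums of $P_i$ in Lemma A.2(i) are nonincreasing and lie in $[0,dL]$. This part therefore has sum norm at most $dL+Cns^2\le C\nu$ and maximum norm at most $dL$.

3. The third part consists of the terms $X_i$ with $i\in\mathcal G$. Since $\mathbb E|X_i(k,t^\circ)|\le2\pi_i$, Lemma A.1 and (A.8) bound its sum norm by $C(Lr/d+L\ell)$. Its maximum norm is at most $6L$.

Applying $|x|^2\le|x|_1|x|_\infty$ to each part gives
$$\sum_j\{D_j(k,t)-D_j^\circ(k,t^\circ)\}^2\le C\nu^2\big(d\sqrt{\ell/r}+1/d\big).$$
There are only $O(np)$ distinct difference vectors. By the Gaussian tail bound, the multiplier statistics formed from $D/\nu$ and $D^\circ/\nu$ differ by at most $\epsilon$, with conditional probability at least $1-C/n$.

Lemma A.4(i) now shows that w.h.p. $c^*$ lies between the $(1-\alpha\pm C\Delta_n)$-quantiles of $|Z|_\infty$. The coverage bound follows from (A.7), (A.9) and Lemma A.4(i). Finally, these quantiles are $O(\sqrt\ell)$, so $\hat c\le C\sqrt{hs\ell}$. The width bound follows from (A.6). ∎

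#### Proof of Theorem 5.1

(i) Put $\bar\xi_i=\sum_jw_jG^L(t_i,\Upsilon_{i+j})$ and $z(t)=m(t)+\bar\xi_{\lceil nt\rceil}$. We first show that
$$\mathbb E\int_0^1|\tilde m_{\lceil nt\rceil}-z(t)|\,\mathrm dt\le Ch.\tag{A.10}$$
The smoothing bias at $t$ is at most $C$ times the increase of $m$ over $[t-2h,t+2h]\cap[0,1]$, and this integrates to $O(h)$. The noise at the $2L$ boundary indices contributes $O(hs)$. At an interior index, (A.1) bounds the mean absolute difference of the noise terms by $C\chi^L+Cs\sum_{|j-i|\le L}\Theta_j$. By (B2′) and (C2), its average is $O(h)$. This proves (A.10).

Let $F$ and $\bar F$ be the distribution functions of $m$ and $z$ under Lebesgue measure. Then $\int|\hat m-m|=\int|\hat F-F|$, and (A.10) gives $\mathbb E\int|\hat F-\bar F|\le Ch$. It remains to bound the bias and fluctuation of $\bar F$.

By Kantorovich duality, $\int|\mathbb E\bar F-F|$ is the supremum, over 1-Lipschitz $\phi$, of
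$$\int_0^1\mathbb E\{\phi(z(t))-\phi(m(t))\}\,\mathrm dt.\tag{A.11}$$
Let $\Phi'=\phi$, and let $\eta_i=\sum_jw_jG^L(t_i,\Upsilon_j)$, which has the law of $\bar\xi_i$. Define
$$H_i(u)=\mathbb E\{\Phi(u+\eta_i)-\Phi(u)-\eta_i\phi(u)\}.$$
Since $\eta_i$ is centred, $H_i'(u)=\mathbb E\phi(u+\eta_i)-\phi(u)$. The Lipschitz property and (A.1) give $|H_i|\le Cs^2$ and
$$|H_{i+1}-H_i|\le\mathbb E\{(|\eta_i|+|\eta_{i+1}|)|\eta_{i+1}-\eta_i|\}\le Cs^2\Theta_i.$$
With $f=F'\le\Lambda$, the expression (A.11) equals $\sum_i\int_{m(t_{i-1})}^{m(t_i)}H_i'f$. Integrate each term by parts and combine adjacent boundary terms. The result is at most $C\Lambda s^2(1+\sum_i\Theta_i)$, so $\int|\mathbb E\bar F-F|\le Cs^2$.

For the fluctuation, use the $3L$-dependence of $\bar\xi_i$ and the identity $\int|\mathbf 1\{x+y\le u\}-\mathbf 1\{x\le u\}|\,\mathrm du=|y|$. They give
$$\int\operatorname{Var}\bar F(u)\,\mathrm du\le CLn^{-2}\sum_i\mathbb E|\bar\xi_i|\le Chs .$$
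By Cauchy–Schwarz, $\int_{-\Lambda}^\Lambda\mathbb E|\bar F-\mathbb E\bar F|\le C\sqrt{hs}$. Outside $[-\Lambda,\Lambda]$ we have $F\in\{0,1\}$, so there $\mathbb E|\bar F-F|=|\mathbb E\bar F-F|$. This proves (i).

(ii) The functions $m_x(t)=t+\mathbf 1\{t>x\}$, $0<x<1$, belong to $\mathcal M(4)$. The range of $m_{1/2}$ avoids $(1/2,3/2)$. Its smoothed version crosses this gap in steps of size $O(1/L)$, so at least $cL$ indices have $\mathbb E\tilde m_i\in[0.9,1.1]$. Each of these has $\tilde m_i\in[3/4,5/4]$ with probability at least $1/2$. Sorting preserves the values, so the risk is at least $ch$.

This is the reverse inequality along any subsequence on which $r$ is bounded. If $r\to\infty$, apply Theorem 4.2 and Fatou's lemma to $m(t)=t+t^2/2$, for which $B$ and $V$ are positive. The risk is then at least $c(s^2+\sqrt{hs})$. Every subsequence has a further subsequence of one of these two kinds, so the reverse inequality holds. The bound is $O(n^{-2/5})$ exactly when $h\asymp n^{-3/5}$.

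The class contains a $C^2$-ball around the identity. Assouad's lemma gives the usual lower bound $cn^{-2/5}$ on that ball (Tsybakov, 2009, Section 2.7).

For linear estimators we use the convex hull argument of Donoho and Johnstone (1998). Their risk is convex in $m$, so their maximal risk is at least the risk at any mixture of the $m_x$. These mixtures include $2t+g(t)$ for every 1-Lipschitz $g$ that vanishes at both endpoints. On that family Assouad's lemma gives the lower bound $cn^{-1/3}$. ∎

#### Proof of Theorem 5.2

Define $N^{(j)}$ as $N$ was defined, using the weights of $\tilde m^{(j)}$. Then (A.2), (A.4) and Lemma A.1 still apply. Fix $t\in\mathcal T_a$. For a function $\zeta$ on $[t-a,t+a]$ with $C^\beta$-norm $\|\zeta\|_*$, put
$$\Psi(\zeta)=t-a+\operatorname{Leb}\{v\in[t-a,t+a]:m(v)+\zeta(v)\le m(t)\}.$$
If $\|\zeta\|_*$ is below a small constant, then $m+\zeta$ has derivative at least $c$, and $\Psi(\zeta)$ is the root of $m(v)+\zeta(v)=m(t)$. Implicit differentiation of $x\mapsto\Psi(x\zeta)$ and Taylor's formula give
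$$\Psi(\zeta)=t+Q\big(\zeta(t),\dots,\zeta^{(\beta-2)}(t)\big)+O(\|\zeta\|_*^\beta).\tag{A.12}$$
Here $Q$ is a polynomial of degree at most $\beta-1$, with bounded coefficients and no constant term. For larger $\|\zeta\|_*$, (A.12) holds trivially.

The $j$ windows are $4L$ apart. Hence, for $|t_i-t|\le a$, the noise in $N^{(j)}$ has the law of $\zeta_j(t_i)$, where
$$\zeta_j(v)=\frac1j\sum_{l=1}^j\eta^{[l]}\big(v+2h(2l-j-1)\big)$$
and the $\eta^{[l]}$ are independent copies of $\eta$. By (A.1) and the inequality $\sup|g|\le C\int(|g|+|g'|)$, their $C^\beta$-norms are $O(s)$ in $L^q$. Thus $m+\zeta_j$ has derivative at least $c$, except with probability $O(s^q)$. Using (A.4) for the remaining indices, we get, for $|v-t|\le a/2$,
$$\begin{gathered}\mathbb EN^{(j)}(t)=\mathbb E\Psi(\zeta_j)+O(s^q+1/n),\\ |\mathbb EN^{(j)}(v)-\mathbb EN^{(j)}(t)|\le C(|v-t|+s^q+1/n).\end{gathered}\tag{A.13}$$

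Removing the shifts in $\zeta_j$ changes $\mathbb EQ$ by $O(hs)$. The argument of $Q$ is then an average of $j$ i.i.d. centred vectors. Expand a mixed moment of order $e$ of this average according to which indices coincide. Only patterns without singletons contribute, so the moment is a polynomial in $1/j$ of degree at most $e-1$, with no constant term.

The $\lambda_j$ are the Lagrange weights for extrapolating from the nodes $1/j$ to zero. They sum to one and annihilate these polynomials. Hence
$$\sum_j\lambda_j\mathbb EN^{(j)}(t)=t+O(s^\beta+hs).$$

Put $\psi=s^\beta+\sqrt{hs\ell}$. Apply Lemma A.1 at the design points, followed by monotonicity of each $N^{(j)}$, (A.2) and (A.13). W.h.p., $|\check F_k(m_k(t))-t|\le C\psi$ for all $k$ and $t\in\mathcal T_a$.

To control the other levels, let $F_k$ be the distribution function of $m_k$. Apply (A.2), (A.4) and Lemma A.1 on a fixed fine grid in $(0,1)$. Monotonicity of each $\hat F_k^{(j)}$ gives $\sup_u|\check F_k(u)-F_k(u)|\le a/2$ for all $k$ w.h.p.

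For $t\in\mathcal T$, the two bounds show that $\check F_k(u)<t$ for all $u\le m_k(t-2C\psi)$, while $\check F_k(m_k(t+2C\psi))\ge t$. The claim follows. ∎

### A.3 Proofs of the lemmas

**Proof of Lemma A.1.** Group the indices into blocks of length $CL$, long enough that blocks of the same parity are independent. Each block sum is bounded by $CL$. By Cauchy–Schwarz, the block variances add to at most $CLv$, which gives the variance bound. Bernstein's inequality for each parity gives the first tail bound. The second follows from $v\le\sum_i\mathbb EY_i$. ∎

**Proof of Lemma A.2.** Let $\Gamma=0$ for (i) and (ii), and $\Gamma=\dot\eta(t)/m'(t)$ for (iii). Put $X=-\eta(t)/(1+\Gamma)$ if $|\Gamma|\le1/2$, and $X=0$ otherwise. The second case has probability $O(s^q)$. Define
$$P_i=\mathbb P\{m(t_i)\le m(t)+X\},\qquad\omega_j=\int_{|v-t|\le\min(2^js,\,a)}|\dot\eta(v)-\Gamma m'(v)|\,\mathrm dv .$$
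The sequence $P_i$ is nonincreasing. By (A.3), $\|\omega_j\|_q\le Cs\min(2^js,a)$. We claim that
$$\frac1n\sum_i|\mathbb EI_i-P_i|\le C\sum_{j\ge0}2^{-j(q-1)}\|\omega_j\|_q+C(s^q+1/n).\tag{A.14}$$

If $|t_i-t|>a$, both probabilities are within $Cs^q$ of $\mathbf 1\{t_i\le t\}$. For the other indices, $\mathbb EI_i=\mathbb P\{m(t_i)+\eta(t_i)\le m(t)\}$. Divide these indices into shells $2^{j-1}s<|t_i-t|\le2^js$, with shell $0$ containing all $|t_i-t|\le s$.

Suppose that $|\Gamma|\le1/2$ and that the two events disagree at an index in shell $j$. Then
$$|(1+\Gamma)\{m(t_i)-m(t)\}+\eta(t)|\le\omega_j .$$
At most $Cn\omega_j+1$ indices satisfy this inequality. For $j\ge1$ it also forces $|\eta(t)|+\omega_j\ge c2^js$, an event of probability at most $C2^{-jq}$. By Hölder's inequality, shell $j$ contributes at most $C2^{-j(q-1)}(\|\omega_j\|_q+1/n)$. Summing proves (A.14).

Since $q>2$ and $1/n=hs^2$, the right side of (A.14) is $O(s^2)$. This proves (i).

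Let $F$ be the distribution function of $m$ under Lebesgue measure. Then
$$\frac1n\sum_iP_i=\mathbb EF(m(t)+X)+O(1/n).$$
Because $t$ is bounded away from the endpoints, $|F(m(t)+x)-t-x/m'(t)|\le Cx^2$ for all real $x$. When $\Gamma=0$ the variable $X$ is centred, and (ii) follows.

For (iii), we have $\|\dot\eta(v)-\dot\eta(t)\|_q=o(s)$ as $v-t\to0$. This follows from (A.1), since the dependence measures of the corresponding differences of $\dot G$ tend to zero and are bounded by $C\chi^l$. Thus $\|\omega_j\|_q=o(s^2)$ for each fixed $j$. By dominated convergence, (A.14) is $o(s^2)$.

Let $q'=\min(q,3)$ and omit the argument $t$. The definition of $X$ gives
$$|X+\eta-\eta\Gamma|\le C|\eta||\Gamma|^{q'-1},\qquad|X^2-\eta^2|\le C\eta^2|\Gamma|^{q'-2}.$$
Both bounds have mean $O(s^{q'})$. Since $X/s$ is bounded in $L^q$, a second-order expansion of $F$ yields
$$\mathbb EN(t)-t=\frac{\mathbb E\eta\dot\eta}{m'^2}-\frac{m''\,\mathbb E\eta^2}{2m'^3}+o(s^2).$$
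The covariances and cross-covariances of $G$ and $\dot G$ decay geometrically, and $L\sum_jw_jw_{j+l}\to\|K\|^2$ for each $l$. Therefore
$$s^{-2}\mathbb E\eta^2\to\|K\|^2\sigma^2,\qquad s^{-2}\mathbb E\eta\dot\eta\to\|K\|^2\sum_l\operatorname{Cov}\{G(t,\Upsilon_0),\dot G(t,\Upsilon_l)\}=\tfrac12\|K\|^2(\sigma^2)'.$$
Substitution gives (iii). All remainders are uniform on $\mathcal T_a$ by uniform continuity. ∎

**Proof of Lemma A.3.** It suffices to consider sequences $(k,t)$ along which $\sigma_k(t)\to\sigma$ and $m_k'(t)\to\mu$. Put $i=\lceil n(t+sz)\rceil$ and $i'=i+\lceil Lx\rceil$. Then
$$\frac{\operatorname{Var}N(t)}{hs}=\iint\operatorname{Cov}(I_i,I_{i'})\,\mathrm dx\,\mathrm dz,$$
with the integrand set to zero when an index is out of range. It vanishes for $|x|>4$, and (A.4) bounds it by $C(1+|z|)^{-q}$.

Fix $(x,z)$ and an integer $M$. By (A.1) and (B2), replacing $G^L(t_j,\cdot)$ by $G^M(t,\cdot)$ changes $\xi_i/s$ and $\xi_{i'}/s$ by at most $CM\chi^M+o(1)$ in $L^2$. The long-run variance of $G^M(t,\cdot)$ is within $CM\chi^M$ of $\sigma_k^2(t)$. Apply the central limit theorem for $M$-dependent arrays with bounded $q$th moments, and then let $M\to\infty$. This gives
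$$(\xi_i,\xi_{i'})/s\Rightarrow\sigma\|K\|(Z_0,Z_x),$$
where $(Z_0,Z_x)$ is standard bivariate normal with correlation $\rho(x)$.

Also $\{m(t_i)-m(t)\}/s\to\mu z$. By dominated convergence and a change of variable, the double integral tends to
$$\frac{\sigma\|K\|}{\mu}\iint\operatorname{Cov}\big(\mathbf 1\{Z_0\le y\},\mathbf 1\{Z_x\le y\}\big)\,\mathrm dy\,\mathrm dx .$$
Let $Z'$ be an independent copy of $Z_0$. Since $\int(\mathbf 1\{u\le y\}-\mathbf 1\{v\le y\})^2\,\mathrm dy=|u-v|$, the integral over $y$ equals
$$\tfrac12\big(\mathbb E|Z_0-Z'|-\mathbb E|Z_0-Z_x|\big)=\frac{1-\sqrt{1-\rho(x)}}{\sqrt\pi}.$$
The limit is therefore $\kappa\sigma/\mu$. ∎
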